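# When is the spectral bound on the Kolmogorov width of two-layer neural networks exact?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kolmogorov width of two-layer neural networks on $\mathbb S^{d-1}$ is bounded below by the eigenvalue tail of an associated kernel, and this bound is known to have the right order for ReLU$^\alpha$ activations. We ask when it is an equality. The answer changes between $d=3$ and $d=4$. For ReLU$^\alpha$ networks with biases and $\alpha\ge1$, equality holds for a set of feature numbers $m$ of density one when $d\ge4$, and of density zero when $d=3$. For $d\ge4$ we also obtain the first two terms in the expansion of the width, with explicit constants. For single neurons we prove a similar dichotomy for arbitrary activations, with estimates uniform in $d$. The main tool is a theorem that rounds a matrix to an orthogonal projection while preserving many linear constraints exactly.

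**Keywords:** Kolmogorov width, two-layer neural network, optimal features, spherical harmonics, exact rounding

## 1 Introduction

The advantage of neural networks in high dimensions is often explained by comparison with linear methods, which combine features chosen before the target is known (Barron, 1993; Kůrková and Sanguineti, 2002; Siegel and Xu, 2024). The best worst-case error of a linear method is a Kolmogorov width. For two-layer networks its order of magnitude has been studied extensively. In this paper we ask for its value.

Let $\mathcal N^r$ be the uniform closure of the set of networks
$$
x\mapsto\sum_i a_i\sigma(w_i^Tx+b_i),\qquad \sum_i|a_i|\le1,\quad \|w_i\|_2+|b_i|\le r .
$$
The input follows the uniform distribution $\tau_{d-1}$ on $\mathbb S^{d-1}$. The (squared) Kolmogorov width of $\mathcal F\subset L^2(\tau_{d-1})$ is
$$
\omega_m(\mathcal F)=\inf_{\dim V=m}\ \sup_{f\in\mathcal F}\operatorname{dist}(f,V)^2 .
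$$
A distribution $\pi$ on the admissible parameters defines the kernel $k_\pi(x,x')=\mathbb E_\pi[\sigma(w^Tx+b)\sigma(w^Tx'+b)]$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues and let $\Lambda_\pi(m)=\sum_{i>m}\lambda_i$. Wu and Long (2022) based their analysis on the inequality
$$
\omega_m(\mathcal N^r)\ \ge\ \Lambda^*(m):=\sup_\pi\Lambda_\pi(m),\tag{1}
$$
whose abstract form is due to Ismagilov (1968). They complemented it with an upper bound that loses a multiplicative factor.

For the class of single neurons $\mathcal Q=\{\sigma(v^T\cdot):v\in\mathbb S^{d-1}\}$, their argument loses nothing when the $m$ leading eigenfunctions fill complete spaces of spherical harmonics. Such $m$ are rare, since for fixed $d$ the space of degree $k$ has dimension of order $k^{d-2}$. For every other $m$, one must choose part of an eigenspace, which breaks the rotational symmetry.

Inequality (1) compares a worst case with an average, so the following question arises. *When symmetry is not available, can the features still be chosen so that no neuron is approximated worse than the average one?* To our knowledge, this has not been considered.

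### 1.1 Overview of our contributions

We show that the answer is almost always yes for $d\ge4$ and almost always no for $d=3$.

- **Networks.** Let $\sigma(z)=\max(0,z)^\alpha$ with an integer $\alpha\ge1$. Theorem 9 shows that (1) is an equality for a density-one set of $m$ if $d\ge4$, and is strict for a density-one set if $d=3$. The extremal $\pi$ that we find mixes two biases. For $d\ge4$, as $m\to\infty$ through all integers,
$$
\omega_m(\mathcal N^r)=\frac{C_{d,\alpha}\,r^{2\alpha}}{X_m^{2\alpha+1}}\Big(1-\frac{\kappa\alpha+o(1)}{X_m}\Big),\tag{2}
$$
where
$$
X_m=\Big(\frac{(d-1)!\,m}{2}\Big)^{\frac1{d-1}},\qquad C_{d,\alpha}=\frac{2^{d-2}(\alpha!)^2\,\Gamma(d/2)^2}{(2\alpha+1)\pi^2(d-2)!},\qquad \kappa=\min_{u>0}\frac{u}{1-\cos u}\approx1.380 .
$$

- **Single neurons.** For any activation and any $d\ge4$, Theorem 8 shows that $\omega_m(\mathcal Q)$ equals the eigenvalue tail for all but a fraction $C/k$ of the indices belonging to degree $k$. The constant $C$ is absolute. For $d\le3$, equality fails at every index that splits a degree, unless that degree shares its eigenvalue with another.

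- **Exact rounding.** Both existence results come from Theorem 3. It shows that a space of traceless symmetric matrices with Gaussian width $\gamma$ is annihilated by a projection of any prescribed rank, provided that the rank and corank are at least $C\gamma^2$. This threshold is optimal in general, up to the constant.

### 1.2 Other related work

**Widths of network classes.** Siegel and Xu (2024) determined the order of the Kolmogorov width of ReLU$^\alpha$ networks on the ball, and Winckelman (2026) studies the Gelfand width. Chen, Long and Wu (2025) and Takhanov (2026) use two-sided spectral estimates in kernel learning. These results concern orders of magnitude. The exact values known to us for the present classes are those forced by symmetry, as described above.

**Harmonic maps between spheres.** For single neurons, equality amounts to the existence of a map between spheres whose components are orthogonal spherical harmonics of equal degree and norm. Without the conditions on orthogonality and norms, such maps are called eigenmaps. Their rigidity on $\mathbb S^2$, and its failure on higher spheres, go back to Calabi (1967) and do Carmo and Wallach (1971). See Toth (1999) for constraints on their target dimension. Our negative results use this classical rigidity. Our positive results need more than non-rigidity, because both the target dimension and the Gram matrix are prescribed.

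**Rounding to projections.** The extreme-point argument of Barvinok (1995) and Pataki (1998) preserves $D$ linear constraints, but may leave about $\sqrt{2D}$ eigenvalues strictly between $0$ and $1$. Akemann and Weaver (2014) round to a projection with a small error. Barvinok and Rudelson (2022) solve quadratic systems exactly when a matrix variance is small, and the same variance appears in Corollary 6. Our deformation of a subspace by a matrix exponential is modelled on Kempf and Ness (1979) and on radial isotropic position (Barthe, 1998; Forster, 2002). Our matrices have no Lie structure, so we replace the minimization used there by Brouwer's theorem.

## 2 Preliminaries

**Notation.** All projections are orthogonal. For an $N\times N$ matrix $B$, we write $\|B\|$, $\|B\|_F$ and $\|B\|_*$ for the operator, Frobenius and nuclear norms. We put $B^\circ=B-(\operatorname{tr}B/N)I$ and $[A,B]=AB-BA$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. In Section 5 and Appendix B, $O(\cdot)$ and $o(\cdot)$ may depend on $d$ and $\alpha$. Density means natural density.

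### 2.1 Spherical harmonics

Let $\mathcal Y_k$ be the space of spherical harmonics of degree $k$. Its dimension is $N_k=\binom{k+d-2}{d-2}+\binom{k+d-3}{d-2}$ for $k\ge1$, and $N_0=1$. Let $P_{k,d}$ be the Legendre polynomial in dimension $d$, with $P_{k,d}(1)=1$. The function $Z_k(v)=N_kP_{k,d}(v^T\cdot)$ satisfies $\|Z_k(v)\|^2=N_k$ and $\langle Z_k(v),Y\rangle=Y(v)$ for $Y\in\mathcal Y_k$.

Let $p_d(t)\propto(1-t^2)^{(d-3)/2}$ be the density of $v^Tx$. For $\sigma\in L^2(p_d)$, the Funk–Hecke formula gives
$$
\sigma(v^T\cdot)=\sum_k\eta_kZ_k(v),\qquad \eta_k=\int_{-1}^1\sigma(t)P_{k,d}(t)p_d(t)\,dt.\tag{3}
$$
When $v$ is uniform, the associated kernel has the eigenvalue $\mu_k=\eta_k^2$ on $\mathcal Y_k$.

We need the classical rigidity of $\mathbb S^2$ in the following form.

**Lemma 1.** *Let $d=3$ and let $B$ be a symmetric operator on $\mathcal Y_k$. If $\langle Z_k(v),BZ_k(v)\rangle=0$ for all $v$, then $B=0$.*

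*Proof.* The map $B\mapsto\langle Z_k(\cdot),BZ_k(\cdot)\rangle$ takes values in $\mathcal Y_0\oplus\mathcal Y_2\oplus\dots\oplus\mathcal Y_{2k}$. Its domain and this target both have dimension $(k+1)(2k+1)$. Its image is rotation invariant and contains $P_{k,3}(e^T\cdot)^2$ for a unit vector $e$. In the expansion of $P_{k,3}^2$ in $P_{0,3},P_{2,3},\dots,P_{2k,3}$, all coefficients are positive (Olver et al., 2010, Eq. 18.18.22). Each $\mathcal Y_{2l}$ is irreducible, so the map is onto, and hence injective. ∎

### 2.2 Equality in the spectral bound

Let $E_>$ and $E_\ge$ be the spans of the eigenfunctions of $k_\pi$ with eigenvalue $>\lambda_m$ and $\ge\lambda_m$, respectively.

**Lemma 2.** *Let $\pi$ be a distribution on a bounded class $\mathcal F$, with $\lambda_m>0$. Then $\omega_m(\mathcal F)\ge\Lambda_\pi(m)$. If equality holds, there is an $m$-dimensional space $V$ with $E_>\subset V\subset E_\ge$ such that $\operatorname{dist}(f,V)^2=\Lambda_\pi(m)$ for $\pi$-almost every $f$.*

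*Proof.* Write a projection $Q$ of rank $m$ in a complete eigenbasis. Since $\sum_iQ_{ii}=m$,
$$
\mathbb E_\pi\|f-Qf\|^2-\Lambda_\pi(m)=\sum_{\lambda_i>\lambda_m}(\lambda_i-\lambda_m)(1-Q_{ii})+\sum_{\lambda_i<\lambda_m}(\lambda_m-\lambda_i)Q_{ii}\ge0 .
$$
This proves the inequality.

Suppose that equality holds. Then both sums tend to zero along a minimizing sequence for $\omega_m$. The nonzero gaps $|\lambda_i-\lambda_m|$ are bounded below and $E_\ge$ is finite dimensional. Hence a subsequence converges in Frobenius norm to a projection of rank $m$ whose range $V$ lies between $E_>$ and $E_\ge$. The function $\operatorname{dist}(f,V)^2$ is at most $\Lambda_\pi(m)$ on $\mathcal F$ and has mean $\Lambda_\pi(m)$. ∎

## 3 A general result

Let $\mathcal A$ be a linear space of traceless real symmetric $N\times N$ matrices, with a Frobenius-orthonormal basis $A_1,\dots,A_D$. For independent standard Gaussians $g_i$, define
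$$
\gamma=\gamma(\mathcal A)=1+\mathbb E\Big\|\sum_ig_iA_i\Big\| .
$$

**Theorem 3 (Exact rounding).** *There is an absolute constant $C$ with the following property. Let $j$ be an integer and let $T$ be a matrix of trace $j$. Assume one of the following.*

1. *$T=(j/N)I$ and $\min(j,N-j)\ge C\gamma^2$.*
2. *$T=t_1I_{V_1}\oplus t_2I_{V_2}$ for an orthogonal decomposition $\mathbb R^N=V_1\oplus V_2$ with $\dim V_i\ge N/3$. Moreover $t_1,t_2\in[\delta,1-\delta]$ for some $\delta>0$, and $N\ge C\delta^{-4}\gamma^2$.*

*Then there is a projection $Q$ of rank $j$ with $\operatorname{tr}(AQ)=\operatorname{tr}(AT)$ for all $A\in\mathcal A$.*

The threshold in the first case has the best possible order. To see this, let $s\le N/2$ and let $\mathcal A$ consist of all $B^\circ$ with $B$ symmetric and supported in a fixed $s\times s$ corner. Then $\gamma^2\lesssim s$. The corresponding corner of $Q$ must be $(j/N)I_s$, which for $0<j<N$ forces $\min(j,N-j)\ge s$.

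The proof has two steps. The first reduces the equations to strict inequalities. Given a projection $\Pi$ and a symmetric $A$ with eigenvalues $y_1,\dots,y_N$, write $\Pi$ in an eigenbasis of $A$ and set
$$
\mathcal E_\Pi(A)=\frac12\sum_{p,q}|y_p-y_q|\,\Pi_{pq}^2 .
$$

**Lemma 4.** *Let $T$ be symmetric. Suppose that a projection $\Pi$ of rank $j$ satisfies*
$$
|\operatorname{tr}(A(\Pi-T))|<\mathcal E_\Pi(A)\qquad\text{for all }A\in\mathcal A\setminus\{0\}.\tag{4}
$$
*Then some projection $Q$ of rank $j$ satisfies $\operatorname{tr}(AQ)=\operatorname{tr}(AT)$ for all $A\in\mathcal A$.*

*Proof.* Write $\Pi=UU^T$ with $U\in\mathbb R^{N\times j}$, and let $\Pi_A$ be the projection onto the range of $e^AU$. Fix $A\ne0$ and work in its eigenbasis. For $|J|=j$, let $U_J$ be the submatrix with rows in $J$, and let $y_J=\sum_{p\in J}y_p$. By the Cauchy–Binet formula,
$$
\operatorname{tr}(A\Pi_{sA})=\frac12\frac{d}{ds}\log\det(U^Te^{2sA}U)=\frac12\frac d{ds}\log\sum_{|J|=j}\det(U_J)^2e^{2sy_J}.
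$$
This quantity is nondecreasing in $s$ and tends to $\max\{y_J:\det U_J\ne0\}$ as $s\to\infty$.

To bound the limit from below, scan the rows of $U$ in order of decreasing $y_p$, keeping each row that is independent of those already kept. This gives a set $J$ with $\det U_J\ne0$. Let $M_\theta$ be the principal submatrix of $\Pi$ indexed by $\{p:y_p>\theta\}$. Since $2x-x^2\le1$ and $\Pi^2=\Pi$,
$$
|\{p\in J:y_p>\theta\}|=\operatorname{rank}M_\theta\ge\operatorname{tr}(2M_\theta-M_\theta^2)=\operatorname{tr}M_\theta+\sum_{y_p>\theta\ge y_q}\Pi_{pq}^2 .
$$
Subtract $\operatorname{tr}M_\theta$ and integrate over $\theta\in\mathbb R$. Because $|J|=\operatorname{tr}\Pi$, the result is $y_J-\operatorname{tr}(A\Pi)\ge\mathcal E_\Pi(A)$. By (4), $\operatorname{tr}(A(\Pi_{sA}-T))>0$ for all large $s$.

The sets of unit vectors $A\in\mathcal A$ on which this inequality holds are open and increase with $s$. By compactness, one $s>0$ works for all of them. Let $\Psi(A)$ be the Frobenius projection of $\Pi_A-T$ onto $\mathcal A$. The map $\Psi$ is continuous, and $\langle A,\Psi(A)\rangle>0$ when $\|A\|_F=s$. By Brouwer's theorem, $\Psi$ has a zero $A$ in the ball of radius $s$. Take $Q=\Pi_A$. ∎

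The second step shows that the inequalities can be satisfied.

**Proposition 5.** *Under either hypothesis of Theorem 3, some projection $\Pi$ of rank $j$ satisfies (4).*

The proof applies chaining to a random projection and is given in Appendix A. Lemma 4 and Proposition 5 together prove Theorem 3.

We now specialize to the sphere. For $k\ge1$, put
$$
D_k=\binom{2k+d-1}{d-1},\qquad \Delta_k=\frac{D_k}{N_k}+\log^3N_k .
$$

**Corollary 6.** *There is an absolute constant $C$ such that the following statements hold.*

1. *If $\min(j,N_k-j)\ge C\Delta_k$, there is a projection $Q$ of rank $j$ on $\mathcal Y_k$ with $\|QZ_k(v)\|^2=j$ for all $v$.*
2. *Let $l<k$ and $N_l\le N_k\le2N_l$. Let $T=t_kI\oplus t_lI$ on $\mathcal Y_k\oplus\mathcal Y_l$ have integer trace, with $t_k,t_l\in[\delta,1-\delta]$. If $N_k\ge C\delta^{-4}\Delta_k$, there is a projection $Q$ of rank $\operatorname{tr}T$ such that $\langle h,Qh\rangle=\langle h,Th\rangle$ for every $v$ and every $h\in\operatorname{span}\{Z_k(v),Z_l(v)\}$.*

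*Proof.* Let $\mathcal A$ be spanned by the matrices $(hh^T)^\circ$. In the first case $h$ ranges over the $Z_k(v)$, and in the second over the stated spans. The coordinates of $Z_k(v)$ are homogeneous polynomials of degree $k$ in $v$. Each of the at most three distinct blocks of $hh^T$ therefore ranges in a space of dimension at most $D_k$, and $\dim\mathcal A\le3D_k$.

The matrix $\sum_iA_i^2$ has trace $\dim\mathcal A$ and does not depend on the orthonormal basis. It therefore commutes with rotations, so it is a nonnegative scalar on each degree. This gives $\|\sum_iA_i^2\|\le6D_k/N_k$.

For orthonormal $A_i$, Bandeira, Boedihardjo and van Handel (2023, Eq. (1.11)) prove
$$
\mathbb E\Big\|\sum_ig_iA_i\Big\|\lesssim\Big\|\sum_iA_i^2\Big\|^{1/2}+(\log N)^{3/2}.
$$
Hence $\gamma^2\lesssim\Delta_k$ and Theorem 3 applies. Since $Q-T$ is traceless, its orthogonality to $(hh^T)^\circ$ means $\langle h,(Q-T)h\rangle=0$. ∎

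## 4 Approximation of single neurons

Let $\sigma\in L^2(p_d)$ be arbitrary, and write $\Lambda(m)$ for the eigenvalue tail when $v$ is uniform. A fixed weight norm and a fixed bias can be absorbed into $\sigma$. Widths do not change on passing to the closed symmetric convex hull. The results below therefore also apply to networks whose neurons share one weight norm and one bias, and by homogeneity to bias-free ReLU$^\alpha$ networks.

Order the degrees with $\mu_k>0$ by decreasing $\mu_k$, breaking ties by degree, and denote this order by $\prec$. We say that $m$ has *position $j$ in degree $k$* if $m=\sum_{l\prec k}N_l+j$ with $0<j\le N_k$. We call $\mu_k$ *unshared* if $\mu_l\neq\mu_k$ for all $l\ne k$. A subspace of $\mathcal Y_k$ with orthonormal basis $Y_1,\dots,Y_j$ is *balanced* if $\sum_iY_i(v)^2=j$ for all $v$.

**Proposition 7.** *Let $m$ have position $j$ in degree $k$. If $\mathcal Y_k$ has a balanced subspace of dimension $j$, then $\omega_m(\mathcal Q)=\Lambda(m)$. The converse holds if $\mu_k$ is unshared.*

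*Proof.* Let $V=\bigoplus_{l\prec k}\mathcal Y_l\oplus\operatorname{span}\{Y_1,\dots,Y_j\}$ with orthonormal $Y_i\in\mathcal Y_k$. By (3),
$$
\operatorname{dist}(\sigma(v^T\cdot),V)^2=\Lambda(m)+\mu_k\Big(j-\sum_iY_i(v)^2\Big).
$$
This gives the first claim. For the converse, Lemma 2 supplies a space of this form for which the bracket vanishes almost everywhere. By continuity it vanishes everywhere. ∎

For example, the components of the Hopf map $\mathbb S^3\to\mathbb S^2$ span a balanced subspace with $d=4$, $k=2$ and $j=3$. The next theorem shows that balanced subspaces exist in most dimensions $j$ once $k$ is large.

**Theorem 8.** *Let $m$ have position $j$ in degree $k\ge1$.*

1. *If $\min(j,N_k-j)\ge C\Delta_k$, then $\omega_m(\mathcal Q)=\Lambda(m)$. For all $d\ge4$ we have $\Delta_k\lesssim N_k/k$, and for fixed $d$ we have $\Delta_k=O_d(k)$.*
2. *If $d\in\{2,3\}$, $j<N_k$ and $\mu_k$ is unshared, then $\omega_m(\mathcal Q)>\Lambda(m)$.*

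*Proof.* The equality in the first part follows from Corollary 6 and Proposition 7. For fixed $d$, the numbers $D_k$ and $N_k$ have orders $k^{d-1}$ and $k^{d-2}$, so $\Delta_k=O_d(k)$.

For the uniform bound, note that $D_k/N_k^2\le q_d:=\binom{2k+d-1}{d-1}\big/\binom{k+d-2}{d-2}^2$, and that
$$
\frac{q_{d+1}}{q_d}=\frac{1+2k/d}{(1+k/(d-1))^2}\le1,\qquad q_4\le\frac6k .
$$
Also $N_k\ge k^2/2$ for $d\ge4$, so $\log^3N_k\lesssim\sqrt{N_k}\lesssim N_k/k$.

For the second part, suppose that $Q$ projects onto a balanced subspace of dimension $j$. If $d=3$, Lemma 1 gives $Q=(j/N_k)I$, which is not a projection. If $d=2$, then $j=1$, and every element of $\mathcal Y_k$ has a zero. ∎

Some exceptions are unavoidable in every dimension. Wood (1968) proved that polynomial maps $\mathbb S^n\to\mathbb S^{n-1}$ are constant when $n$ is a power of two. Restricting to great subspheres and taking orthogonal complements shows that no balanced subspace has $0<\min(j,N_k-j)\le d/2$.

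## 5 Kolmogorov widths of two-layer neural networks

We now let the weight norm and the bias vary. Throughout this section, $\sigma(z)=\max(0,z)^\alpha$ with an integer $\alpha\ge1$.

**Theorem 9.** *Fix $d\ge3$ and $r>0$.*

1. *If $d\ge4$, then $\omega_m(\mathcal N^r)=\Lambda^*(m)$ for a set of $m$ of density one. Moreover, (2) holds as $m\to\infty$ through all integers.*
2. *If $d=3$, then $\omega_m(\mathcal N^r)>\Lambda^*(m)$ for a set of $m$ of density one.*

By homogeneity we may take $r=1$. Define the neurons
$$
f_{v,\phi}(x)=\sigma\Big(\frac{v^Tx-\sin\phi}{1+\sin\phi}\Big),\qquad v\in\mathbb S^{d-1},\quad0\le\phi\le\pi/2 .
$$
We have $\sigma(z)+(-1)^\alpha\sigma(-z)=z^\alpha$. Hence every admissible neuron has the form
$$
c\,f_{v,\phi}+(\text{a polynomial of degree at most }\alpha),\qquad|c|\le1.\tag{5}
$$
Let $\eta_k(\phi)$ be the coefficients of $f_{v,\phi}$ in (3), and let $\mu_k(\phi)=\eta_k(\phi)^2$.

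Different biases favour different degrees. For instance, $\mu_k(0)$ vanishes for every second $k>\alpha$. We therefore first solve a relaxed problem, in which one may use a fraction $t_k$ of each $\mathcal Y_k$. Put $a^*=\kappa\alpha/(2\alpha+1)$. Call $m$ *$\delta$-regular* if both numbers $X_m\pm a^*$ are at distance at least $3\delta$ from $d/2+\mathbb Z$.

**Proposition 10.** *Let $d\ge3$ and $0<\delta<1/13$. For every sufficiently large $\delta$-regular $m$, there are numbers $t_k\in[0,1]$ with $\sum_kt_kN_k=m$, degrees $k_\pm$, angles $\phi_1,\phi_2$ and a weight $\theta\in(0,1)$ with the properties below. Write*
$$
R(\phi)=\sum_k(1-t_k)N_k\mu_k(\phi),\qquad R^*=\max_\phi R(\phi),\qquad\bar\mu_k=\theta\mu_k(\phi_1)+(1-\theta)\mu_k(\phi_2).
$$

- **(S1)** *The degrees $k_\pm=X_m+O(1)$ have opposite parity, and $t_{k_\pm}\in[\delta,1-\delta]$. Every other $t_k$ is $0$ or $1$, and $t_k=1$ for $k\le\alpha$.*
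- **(S2)** *$\bar\mu_{k_+}=\bar\mu_{k_-}>0$. The value $\bar\mu_k$ is strictly larger than this when $t_k=1$, and strictly smaller when $t_k=0$.*
- **(S3)** *$R(\phi_1)=R(\phi_2)=R^*$, and the vectors $(\mu_{k_+}(\phi_i),\mu_{k_-}(\phi_i))$, $i=1,2$, are linearly independent.*
- **(S4)** *$R^*=C_{d,\alpha}X_m^{-2\alpha-1}\big(1-(\kappa\alpha+o(1))/X_m\big)$.*

The proof is given in Appendix B. The relaxed solution has the same form for all $d\ge3$. The dimension matters only when we try to realize it by a subspace.

**Proof of Theorem 9.** The sequence $X_m$ is equidistributed modulo one, being a constant times $m^{1/(d-1)}$ (Fejér's theorem). The $\delta$-regular integers therefore have density at least $1-12\delta$. For the density statements, it suffices to treat all large $\delta$-regular $m$ for each fixed $\delta$.

*The value of $\Lambda^*(m)$.* Let $T$ act as $t_k$ on $\mathcal Y_k$, so that $0\preceq T\preceq I$ and $\operatorname{tr}T=m$. For any distribution $\pi'$ of neurons $f$, Ky Fan's maximum principle and (5) give
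$$
\Lambda_{\pi'}(m)\le\mathbb E_{\pi'}\langle f,(I-T)f\rangle\le R^* .
$$
Let $\pi$ be the law of $f_{v,\phi}$, where $v$ is uniform and $\phi$ independently equals $\phi_1$ or $\phi_2$ with probabilities $\theta$ and $1-\theta$. Its kernel has the eigenvalue $\bar\mu_k$ on $\mathcal Y_k$. By (S2) and (S3), $\Lambda_\pi(m)=\sum_k(1-t_k)N_k\bar\mu_k=R^*$. Hence $\Lambda^*(m)=R^*$.

*The error of a subspace.* For this $\pi$, we have $E_>=\bigoplus_{t_k=1}\mathcal Y_k$ and $E_\ge=E_>\oplus\mathcal Y_{k_+}\oplus\mathcal Y_{k_-}$. Let $T_0$ be the restriction of $T$ to $\mathcal Y_{k_+}\oplus\mathcal Y_{k_-}$. Its trace is the integer $m-\dim E_>$. Let $Q$ be a projection of that rank on the same space, and let $V=E_>\oplus\operatorname{range}Q$. Then $\dim V=m$ and
$$
\operatorname{dist}(f_{v,\phi},V)^2=R(\phi)-\langle h,(Q-T_0)h\rangle,\qquad h=\sum_\pm\eta_{k_\pm}(\phi)Z_{k_\pm}(v).\tag{6}
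$$

*The case $d\ge4$.* As $m\to\infty$, we have $N_{k_+}/N_{k_-}\to1$ and $\Delta_{k_\pm}/N_{k_\pm}\to0$. For large $m$, Corollary 6 gives a $Q$ for which the last term of (6) vanishes identically. By (5) and convexity, $\omega_m(\mathcal N^1)\le R^*$. Thus (1) is an equality, and (S4) proves (2) along the $\delta$-regular integers.

Since $X_{m+1}-X_m\to0$, every large $m$ lies between two $\delta$-regular integers whose $X$-values are within $13\delta$ of $X_m$. The width is monotone in $m$, so (2) holds for all $m$ with $o(1)$ replaced by $O(\delta)+o(1)$. Now let $\delta\to0$.

*The case $d=3$.* Suppose that $\omega_m(\mathcal N^1)=R^*$. By Lemma 2, (S3) and continuity, there is a $Q$ for which the last term of (6) vanishes for all $v$ and for $\phi=\phi_1,\phi_2$. Let $B_\pm$ be the diagonal blocks of $Q-T_0$. The off-diagonal blocks contribute an odd function of $v$, because $k_++k_-$ is odd. Taking even parts gives
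$$
\sum_\pm\mu_{k_\pm}(\phi_i)\,\langle Z_{k_\pm}(v),B_\pm Z_{k_\pm}(v)\rangle=0,\qquad i=1,2 .
$$
By (S3) and Lemma 1, $B_+=B_-=0$.

Let $M$ be the off-diagonal block of $Q$. The equation $Q^2=Q$ now gives
$$
MM^T=t_{k_+}(1-t_{k_+})I,\qquad M^TM=t_{k_-}(1-t_{k_-})I .
$$
Both right-hand sides are invertible, so $M$ is square. But $M$ has size $(2k_++1)\times(2k_-+1)$ with $k_+\ne k_-$, a contradiction. ∎

## 6 Conclusion

For ReLU$^\alpha$ networks with $\alpha\ge1$ and $d\ge4$, the spectral lower bound gives the exact Kolmogorov width for almost every number of features. On the two-sphere it almost never does.

We have not determined the exceptional indices for $d\ge4$. Theorem 9 is asymptotic in $m$ for fixed $d$, and it does not cover the step function or smooth activations with variable bias. The optimal features come from a fixed-point theorem, and we do not know how to compute them efficiently.

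## Appendix A. Missing proofs of Section 3

### A.1 The random projection

We construct a random projection $\Pi$ of rank $j$ and numbers $0<\zeta_0\le\zeta_1$ with three properties. For complex symmetric $B$, define the seminorm $\nu(B)=(\mathbb E\|[\Pi,B]\|_F^2)^{1/2}$. Let $u\ge1$.

- **(R1)** $\zeta_0\|B^\circ\|_F^2\le\nu(B)^2\le\zeta_1\|B\|_F^2$.
- **(R2)** For each $B$, with probability at least $1-e^{-u}$, we have $\big|\|[\Pi,B]\|_F-\nu(B)\big|\lesssim\sqrt{u/N}\,\|B\|$.
- **(R3)** For each real traceless $B$, with probability at least $1-e^{-u}$, we have $|\operatorname{tr}(B(\Pi-T))|\lesssim\sqrt{\zeta_1u/N}\,\|B\|_F+u\|B\|/N$.

It suffices to check (R1) for real $B$, since all three of its terms are additive over real and imaginary parts.

In both cases $\Pi=O\Pi_0O^T$, where $\Pi_0$ is fixed and $O$ is Haar distributed on $SO(N)$ or on $SO(V_1)\times SO(V_2)$. On these groups, a function that is $L$-Lipschitz in the Frobenius metric deviates from its mean by more than $s$ with probability at most $2e^{-cNs^2/L^2}$ (Meckes, 2019, Theorem 5.17). The function $O\mapsto\|[\Pi,B]\|_F$ is $4\|B\|$-Lipschitz. Its mean differs from $\nu(B)$ by at most its standard deviation. This proves (R2).

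**Case 1.** Condition (4) is unchanged by the substitution $(\Pi,T)\mapsto(I-\Pi,I-T)$, so assume $j\le N/2$. Let $\Pi$ be a uniformly distributed projection of rank $j$. The entry $\Pi_{11}$ has the Beta$(j/2,(N-j)/2)$ law, and $\sum_{q\ne1}\Pi_{1q}^2=\Pi_{11}-\Pi_{11}^2$. Hence
$$
\mathbb E\Pi_{12}^2=\frac{j(N-j)}{N(N-1)(N+2)}.
$$
Diagonalizing $B$ gives (R1) with $\zeta_0=\zeta_1=2N\,\mathbb E\Pi_{12}^2\asymp j/N$.

For (R3), realize $\Pi$ as the projection onto the range of a standard Gaussian $N\times j$ matrix $G$. Rotation invariance gives $\mathbb E[GG^T\mid\Pi]=N\Pi$. For traceless $B$ and $|s|\le1/(4\|B\|)$, Jensen's inequality yields
$$
\mathbb Ee^{sN\operatorname{tr}(B\Pi)}\le\mathbb Ee^{s\operatorname{tr}(G^TBG)}=\det(I-2sB)^{-j/2}\le e^{2js^2\|B\|_F^2}.
$$
Chernoff's bound gives (R3).

**Case 2.** Let $n=\lfloor\delta N/12\rfloor$, which is at least $2$ when $C$ is large. Let $j_i=t_i\dim V_i$, so that $4n\le j_i\le\dim V_i-4n$. Choose $\theta\in[1/4,3/4]$ such that $j_1-n\theta$ is an integer. Then $j_2-n(1-\theta)$ is also an integer.

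Fix orthonormal bases $(e_p)$ of $V_1$ and $(e_p')$ of $V_2$. Let the range of $\Pi_0$ be spanned by the vectors $\sqrt\theta\,e_p+\sqrt{1-\theta}\,e_p'$ for $p\le n$, together with $j_1-n\theta$ further vectors $e_p$ and $j_2-n(1-\theta)$ further vectors $e'_p$. Then $\Pi_0$ has rank $j$ and block traces $j_1,j_2$, so $\mathbb E\Pi=T$. Each $V_i$ has at least $n$ basis vectors in the range of $\Pi_0$ and at least $n$ in its kernel.

The upper bound in (R1) holds with $\zeta_1=1$. Property (R3) follows because $O\mapsto\operatorname{tr}(B\Pi)$ is $2\|B\|_F$-Lipschitz.

For the lower bound in (R1), split the traceless symmetric matrices into four inequivalent irreducible representations of $SO(V_1)\times SO(V_2)$. These are the traceless matrices on $V_1$, those on $V_2$, the off-diagonal matrices, and the line through $(I_{V_1}\oplus0)^\circ$. The invariant form $\nu^2$ has no cross terms between them. On each it is a multiple of $\|\cdot\|_F^2$, and the multiple is the average of $\|[\Pi_0,B]\|_F^2$ over an orthonormal basis.

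Each of the first three representations has dimension at most $N^2$. Each contains $n^2$ orthonormal matrices $B=(xy^T+yx^T)/\sqrt2$ with $\Pi_0x=x$ and $\Pi_0y=0$, and these satisfy $\|[\Pi_0,B]\|_F=1$. On the line, the multiple is at least $2n\theta(1-\theta)/(N/4)\ge n/N$. Thus (R1) holds with $\zeta_0=n^2/N^2\asymp\delta^2$.

In both cases the hypothesis of Theorem 3 gives
$$
\gamma\sqrt{\zeta_1/N}\le c\,\zeta_0,\tag{7}
$$
where $c\in(0,1)$ can be made as small as we wish by increasing $C$. In particular, $1\le\gamma\le\sqrt{\zeta_1N}$.

### A.2 Proof of Proposition 5

**Step 1: nets in two norms.** Let $\mathcal K=\{A\in\mathcal A:\|A\|_*\le1\}$. By duality, $\mathbb E\sup_{A\in\mathcal K}\langle A,\sum_ig_iA_i\rangle\le\gamma$. The majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) gives successively finer partitions of $\mathcal K$, with one cell at level $0$ and at most $2^{2^n}$ cells at level $n$, such that
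$$
\sum_{n\ge0}2^{n/2}\varepsilon_n\lesssim\gamma\qquad\text{for all }A\in\mathcal K .
$$
Here $\varepsilon_n=\varepsilon_n(A)$ is the Frobenius diameter of the level-$n$ cell containing $A$. The tails $\bar\varepsilon_n=\sum_{q\ge n}\varepsilon_q$ satisfy the same bound, as one sees by exchanging the sums.

The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) covers the Frobenius unit ball of $\mathcal A$ by at most $\exp(C'\gamma^2/s^2)$ operator-norm balls of radius $s$, with $C'$ absolute. Use it to split each level-$n$ cell into at most $2^{2^n}$ pieces, and choose a point in each piece. We obtain sets $\mathcal K_n\subset\mathcal K$ with $|\mathcal K_n|\le4^{2^n}$. For every $A\in\mathcal K$ there are points $A^{(n)}\in\mathcal K_n$ with
$$
\|A-A^{(n)}\|_F\le\varepsilon_n,\qquad\|A-A^{(n)}\|\lesssim\gamma2^{-n/2}\varepsilon_n.\tag{8}
$$
Since $\gamma\ge1$, we may take $\mathcal K_0=\{0\}$.

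**Step 2: the choice of $\Pi$.** For every $n\ge0$, take $u=10\cdot2^n$. For all $A'\in\mathcal K_n$, $A''\in\mathcal K_{n+1}$ and integers $0\le l<2^n$, apply (R3) to $A''-A'$, and apply (R2) to $e^{i2^lA'}$ and $e^{i2^lA''}-e^{i2^lA'}$. The total failure probability is at most $\sum_n3\cdot2^n(64e^{-10})^{2^n}<1$.

Fix a realization of $\Pi$ for which all these estimates hold. Both sides of (4) are homogeneous, so fix $A\in\mathcal A$ with $\|A\|_*=1$. Summing (R3) along the chain and using (8) gives
$$
|\operatorname{tr}(A(\Pi-T))|\lesssim\Big(\sqrt{\frac{\zeta_1}N}+\frac\gamma N\Big)\sum_n2^{n/2}\varepsilon_n\lesssim\gamma\sqrt{\zeta_1/N}.\tag{9}
$$

**Step 3: commutators at one frequency.** Let $U_l=e^{i2^lA}$ and $U_{l,n}=e^{i2^lA^{(n)}}$. By Duhamel's formula, $A\mapsto e^{i2^lA}$ is $2^l$-Lipschitz in both the Frobenius and the operator norm. Suppose $2^n>l$. Then (R1), (R2) and (8) give
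$$
\nu(U_l)\lesssim\|[\Pi,U_{l,n}]\|_F+\sqrt{2^n/N}+\sqrt{\zeta_1}\,2^l\varepsilon_n .
$$
For $q\ge n$, they also give
$$
\|[\Pi,U_{l,q+1}-U_{l,q}]\|_F\lesssim\big(\sqrt{\zeta_1}+\gamma/\sqrt N\big)2^l\varepsilon_q\lesssim\sqrt{\zeta_1}\,2^l\varepsilon_q .
$$
Summing over $q\ge n$ and using the lower bound in (R1), we obtain
$$
\zeta_0\|U_l^\circ\|_F^2\lesssim\|[\Pi,U_l]\|_F^2+\frac{2^n}N+\zeta_14^l\bar\varepsilon_n^2.\tag{10}
$$

**Step 4: summation over frequencies.** Let $n(l)$ be the least $n\ge0$ with $2^n>l$ and $\zeta_14^l\bar\varepsilon_n^2\le2^n/N$. If $n(l)=n$, then by minimality either $2^n\le2(l+1)$ or
$$
2^{-l}<\sqrt{\zeta_1N}\,2^{-(n-1)/2}\bar\varepsilon_{n-1}.
$$
In the second case, sum the geometric series in $l$ for each fixed $n$. This gives
$$
\sum_{l\ge0}2^{n(l)-l}\lesssim1+\sqrt{\zeta_1N}\sum_n2^{n/2}\bar\varepsilon_n\lesssim\gamma\sqrt{\zeta_1N}.\tag{11}
$$

For $|y|\le1$ we have $\sum_{l\ge0}2^{-l}|e^{i2^ly}-1|^2\asymp|y|$. The upper bound uses $|e^{is}-1|\le\min(2,|s|)$, and the lower bound uses the term with $2^l|y|\in[1,2)$. The eigenvalues of $A$ satisfy $|y_p-y_q|\le1$, and in an eigenbasis of $A$,
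$$
\|[\Pi,U_l]\|_F^2=\sum_{p,q}\Pi_{pq}^2\,|e^{i2^l(y_p-y_q)}-1|^2,\qquad\|U_l^\circ\|_F^2=\frac1{2N}\sum_{p,q}|e^{i2^l(y_p-y_q)}-1|^2 .
$$
Since $\sum_qy_q=0$, it follows that
$$
\sum_l2^{-l}\|[\Pi,U_l]\|_F^2\asymp\mathcal E_\Pi(A),\qquad\sum_l2^{-l}\|U_l^\circ\|_F^2\asymp\frac1N\sum_{p,q}|y_p-y_q|\ge\sum_p|y_p|=1 .
$$
Take $n=n(l)$ in (10), multiply by $2^{-l}$, and sum over $l$. By (11),
$$
\zeta_0\lesssim\mathcal E_\Pi(A)+\gamma\sqrt{\zeta_1/N}.
$$
When $c$ in (7) is small enough, this inequality and (9) imply (4). ∎

## Appendix B. Missing proofs of Section 5

### B.1 Eigenvalues of a biased neuron

Put
$$
\beta=\frac d2+\alpha,\qquad x_k=k+\frac d2-1,\qquad s_k=(-1)^{k-\alpha-1},\qquad H(\phi)=\frac{(\cos\phi)^{2\beta-2}}{(1+\sin\phi)^{2\alpha}} .
$$
Let $c_1=2^{d-3}(\alpha!\,\Gamma(d/2)/\pi)^2$ and $c_2=2/(d-2)!$, so that $C_{d,\alpha}=c_1c_2/(2\alpha+1)$. We have
$$
N_k=c_2\,x_k\prod_{i=1}^{d-3}(k+i)=c_2\,x_k^{d-2}\big(1+O(x_k^{-2})\big),\tag{12}
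$$
because the factors in the product are placed symmetrically about $x_k$.

**Lemma 11.** *Let $k>\alpha$.*

1. *Uniformly on $[0,\pi/2]$, $\mu_k(\phi)=O(H(\phi)x_k^{-2\beta})$. For each $\phi_0<\pi/2$, uniformly on $[0,\phi_0]$,*
$$
\mu_k(\phi)=c_1H(\phi)x_k^{-2\beta}\big(1+s_k\cos(2x_k\phi)+O(\phi/x_k+x_k^{-2})\big).\tag{13}
$$
2. *If $x_{k+2}\phi<\pi/2$, then $\mu_{k+2}(\phi)\le\mu_k(\phi)$, with strict inequality for $\phi>0$.*

*Proof.* Rodrigues' formula gives
$$
\int_s^1P_{k,d}(t)(1-t^2)^{\frac{d-3}2}dt=\frac{(1-s^2)^{\frac{d-1}2}}{d-1}P_{k-1,d+2}(s).
$$
Apply this identity $\alpha+1$ times. With $n=k-\alpha-1$ and $\psi_k(\phi)=(\cos\phi)^\beta P_{n,2\beta+2}(\sin\phi)$, we obtain
$$
\mu_k(\phi)=\Big(\frac{\alpha!\,\Gamma(d/2)}{2^{\alpha+1}\sqrt\pi\,\Gamma(\beta+1/2)}\Big)^2H(\phi)\,\psi_k(\phi)^2 .
$$
By Szegő (1975, (7.33.6) and (4.7.11)), $\psi_k=O(x_k^{-\beta})$ uniformly, and
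$$
\psi_k''+\Big(x_k^2-\frac{\beta(\beta-1)}{\cos^2\phi}\Big)\psi_k=0 .
$$

The function $\psi_k$ has the parity of $n$. Its nonzero initial value is
$$
|\psi_k(0)|=\frac{\Gamma(\beta+\frac12)\,\Gamma(\frac{n+1}2)}{\sqrt\pi\,\Gamma(\frac{n+1}2+\beta)}\quad(n\text{ even}),\qquad|\psi_k'(0)|=\frac{2\,\Gamma(\beta+\frac12)\,\Gamma(\frac n2+1)}{\sqrt\pi\,\Gamma(\frac n2+\beta)}\quad(n\text{ odd}).
$$
Recall that $\Gamma(z+b)/\Gamma(z+1-b)=z^{2b-1}(1+O(z^{-2}))$, and take $z=x_k/2=(n+\beta)/2$. Then $|\psi_k(0)|$ in the even case and $|\psi_k'(0)|/x_k$ in the odd case both equal
$$
\pi^{-1/2}\,\Gamma(\beta+\tfrac12)\,(2/x_k)^\beta\big(1+O(x_k^{-2})\big).
$$
On $[0,\phi_0]$, variation of constants and the uniform bound on $\psi_k$ give
$$
\psi_k(\phi)=\psi_k(0)\cos(x_k\phi)+\frac{\psi_k'(0)}{x_k}\sin(x_k\phi)+O(\phi\,x_k^{-\beta-1}).
$$
Squaring proves the first part.

For the second part, Sturm comparison with $y''+x_{k+2}^2y=0$ shows that $\psi_k$ and $\psi_{k+2}$ have no zero in $(0,\pi/(2x_{k+2}))$. Change signs so that both are positive there. The Wronskian $\psi_{k+2}'\psi_k-\psi_{k+2}\psi_k'$ vanishes at $0$ and has derivative $(x_k^2-x_{k+2}^2)\psi_k\psi_{k+2}<0$. Hence $\psi_{k+2}/\psi_k$ is decreasing. Its limit at $0$ is $\frac{n+1}{n+1+2\beta}$ for even $n$ and $\frac{n+2}{n+2\beta}$ for odd $n$. Both are less than one. ∎

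### B.2 Proof of Proposition 10

**Step 1: one cutoff for each parity.** For $a\in[0,1]$, let $t_k$ be the proportion of the interval $[x_k-1,x_k+1]$ that lies below $X+s_ka$. Here $X=X(m,a)$ is determined by $\sum_kt_kN_k=m$, and it is continuous in $a$. Within each parity class these intervals tile a half-line. The midpoint rule and (12) give
$$
m=\frac{c_2}{2(d-1)}\big((X+a)^{d-1}+(X-a)^{d-1}\big)+O(X^{d-3}).
$$
Hence $X=X_m+O(1/X_m)$, uniformly in $a$. In particular, $t_k=1$ for $k\le\alpha$ when $m$ is large.

Write $R(a,\phi)=\sum_k(1-t_k)N_k\mu_k(\phi)$, which is continuous. Put $p=2\alpha+2$ and $F=R/(C_{d,\alpha}X_m^{1-p})$.

**Step 2: the worst bias is small.** Lemma 11 gives $F=O(H(\phi))$. We can therefore fix $\phi_0<\pi/2$ such that $F\le1/2$ for $\phi\ge\phi_0$.

On $[0,\phi_0]$, the partial sums of $s_k\cos(2x_k\phi)$ are bounded by $1/\cos\phi_0$. The sequence $(1-t_k)x_k^{-p}$ has total variation $O(X^{-p})$. Summation by parts, together with (12) and (13), gives
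$$
F(a,\phi)=H(\phi)\big(1+O(1/X_m)\big).
$$
We have $H(0)=1$ and $H(\phi)\le1-c\phi$ for some $c>0$. Thus every maximizer of $F(a,\cdot)$ satisfies $u:=2X_m\phi\le U$, for a constant $U\ge2\pi$ independent of $m$ and $a$.

**Step 3: the limiting problem.** Let $u\le U$ and $h_\pm(x)=x^{-p}(1\pm\cos2x\phi)$. For $x\ge X/2$ we have $h_\pm'=O(x^{-p}/X)$ and $h_\pm''=O(x^{-p}/X^2)$. By (12), (13) and the midpoint rule,
$$
\frac{R(a,\phi)}{c_1c_2}=\frac12\int_{X+a}^\infty h_++\frac12\int_{X-a}^\infty h_-+O(X^{-p-1})=\frac{X^{1-p}}{p-1}-aX^{-p}\cos u+O(X^{-p-1})
$$
up to the overall factor $H(\phi)=1-\alpha u/X_m+O(X_m^{-2})$. Restoring this factor, we get
$$
X_m\big(F(a,\phi)-1\big)=G(a,u)+O(1/X_m),\qquad G(a,u)=-(2\alpha+1)a\cos u-\alpha u,\tag{14}
$$
uniformly for $a\in[0,1]$ and $u\in[0,U]$.

The minimum defining $\kappa$ is attained only at the root $u^*\approx2.331$ of $\tan(u/2)=u$ in $(0,\pi)$. Consequently
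$$
G(a^*,u)=-\kappa\alpha+\alpha\big(\kappa(1-\cos u)-u\big)\le-\kappa\alpha,
$$
with equality exactly at $u=0$ and $u=u^*$. If $a<a^*$, then $G(a,0)>-\kappa\alpha$. If $a>a^*$, then $G(a,u^*)>-\kappa\alpha$, because $\cos u^*<0$. So $a^*\in(0,1)$ is the unique minimizer of $\max_uG(a,u)$.

Choose $a_m\in[0,1]$ minimizing $\max_\phi R(a,\phi)$, and use the corresponding $t_k$. By (14), $a_m\to a^*$ and (S4) holds. Also, the maximizers of $R(a_m,\cdot)$ have $u$ tending to the set $\{0,u^*\}$.

For large $\delta$-regular $m$, both cutoffs $X\pm a_m$ are at distance at least $2\delta$ from $d/2+\mathbb Z$, which contains all the interval endpoints. Each parity class thus has exactly one fractional $t_k$, and it lies in $[\delta,1-\delta]$. Call these degrees $k_\pm$, with $s_{k_\pm}=\pm1$. This proves (S1).

**Step 4: the two biases.** For $a$ near $a_m$, only $t_{k_+}$ and $t_{k_-}$ change. There $R$ is affine in $a$, with slope
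$$
\frac{N_{k_+}N_{k_-}}{N_{k_+}+N_{k_-}}\big(\mu_{k_-}(\phi)-\mu_{k_+}(\phi)\big).
$$
For $u\le U$, (13) gives
$$
\mu_{k_\pm}(\phi)=c_1X_m^{-2\beta}\big(1\pm\cos u+o(1)\big).\tag{15}
$$
The slope is therefore negative at maximizers with $u$ near $0$ and positive at maximizers with $u$ near $u^*$. If only one kind occurred, a small change of $a$ would lower the maximum, since the set of maximizers is compact. This would contradict the choice of $a_m$.

So there are maximizers $\phi_1,\phi_2$ with $2X_m\phi_1\to0$ and $2X_m\phi_2\to u^*$. Formula (15) gives the independence in (S3). The opposite signs of the slope give a $\theta\in(0,1)$ with $\bar\mu_{k_+}=\bar\mu_{k_-}=:\ell$. By (15), $\ell=c_1X_m^{-2\beta}(1+o(1))$.

**Step 5: the order of the eigenvalues.** We check (S2) in three ranges of $k$.

- For $k\le\alpha$, we have $\bar\mu_k\to\mu_k(0)$. This limit is positive, because Rodrigues' formula makes $\eta_k(0)$ a positive multiple of $\int_0^1t^{\alpha-k}(1-t^2)^{k+(d-3)/2}dt$. Hence $\bar\mu_k>\ell$ for large $m$.
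- For $k>\alpha$ and $x_k\le1.3X_m$, we have $x_k\phi_i\le0.65\cdot2.4<\pi/2$ for large $m$. Since $\phi_2>0$, Lemma 11 shows that $\bar\mu_k$ is strictly decreasing within each parity class on this range. It equals $\ell$ at $k_\pm$. So it exceeds $\ell$ where $t_k=1$ and is below $\ell$ where $t_k=0$.
- For $x_k>1.3X_m$, we have $t_k=0$. Since $2\beta\ge5$, (13) gives $\bar\mu_k\le(2+o(1))\,1.3^{-2\beta}\,\ell<\ell$.

This proves (S2). ∎
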